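\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\mx}[1]{\left\langle #1\right\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}
\title[All eigenvalues under block-triangular preconditioning]{Bounds for all eigenvalues of symmetric multiple saddle-point matrices with block-triangular preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study symmetric block-tridiagonal matrices with $N+1$ semidefinite diagonal blocks of alternating sign and positive definite Schur complements. The preconditioner is block triangular and uses symmetric positive definite approximations of the Schur complements. The preconditioned spectrum is known to lie in the union of a disc and an interval. We bound, for every $m$, the product of the $m$ largest distances of the eigenvalues from $1$. In this product, a relative error $f$ with $|f|\le1$ in block $k$ counts as $N+1-k$ distances $|f|^{1/(N+1-k)}$, up to a factor $3+2\sqrt2$ per eigenvalue. Among bounds independent of the block sizes the exponents are optimal, and no smaller factor works for all $N$. For the non-real eigenvalues, errors larger than $1$ may be replaced by $1$, with a factor depending only on $N$. We also count the large real eigenvalues and bound the GMRES residuals in the Schur complement norm.
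\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with preconditioning the multiple saddle-point system
\begin{equation}\label{system}
\mathcal A x=b,\qquad
\mathcal A=\begin{bmatrix}
A_0&B_1^\top&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^\top\\
&&B_N&(-1)^NA_N
\end{bmatrix},\qquad N\ge1 .
\end{equation}
Throughout, the blocks $A_k\in\mathbb R^{n_k\times n_k}$ are symmetric positive semidefinite, and the Schur complements $S_0=A_0$ and $S_k=A_k+B_kS_{k-1}^{-1}B_k^\top$ are symmetric positive definite (SPD). The second condition holds, for instance, when $A_0$ is SPD and every $B_k$ has full row rank. Such systems occur in optimal control \cite{SZ} and poroelasticity \cite{BFM}.

With exact Schur complements, the block-triangular preconditioner $\mathcal P$ leaves the single eigenvalue $1$; see, e.g., \cite{CJL}. Its inexact version has been analyzed for two blocks in \cite{BP,Sim,Notay,GLR}, and for three blocks in \cite{BBMH,BFM}. The closest work to ours is that of Bergamaschi, Bergamaschi and Pearson \cite{BBP}, who treat arbitrary $N$. They show that the non-real eigenvalues of $\mathcal P^{-1}\mathcal A$, which we call complex, satisfy $|\lambda-1|<1$, and they refine this radius in terms of the eigenvector. They also enclose the real eigenvalues between extremal roots of a family of polynomials $V_k$. Enclosures for related preconditioners with three blocks have since appeared in \cite{LH,ANS}.

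These enclosures are governed by the extremal eigenvalues of the blocks. One badly approximated direction can make them very wide, and they do not say how many eigenvalues are actually far from $1$.

The contribution of this paper is to replace the enclosure by inequalities for the whole spectrum. Order the eigenvalues by decreasing distance from $1$. Let each eigenvalue $f$ of the relative error in block $k$ contribute $N+1-k$ numbers to a list. These all equal $|f|^{1/(N+1-k)}$ if $|f|\le1$, and they are $|f|,1,\dots,1$ otherwise. If $t_1\ge t_2\ge\cdots$ is the sorted list, our main result is that
\begin{equation}\label{main}
\prod_{j=1}^m|\lambda_j-1|\le(3+2\sqrt2)^m\prod_{j=1}^mt_j\qquad\text{for every }m .
\end{equation}
The errors need not be small. No smaller constant works for all $N$. Moreover, any prescribed nonzero errors occur in a system, of suitable block sizes, for which the left-hand side is at least $t_1\cdots t_m$ for all $m$ at once.

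We also extend the disc bound and the upper real bound of \cite{BBP} to eigenvalues of every index. The complex eigenvalues satisfy \eqref{main} with $t_j$ replaced by $\min\{1,t_j\}$ and a constant depending only on $N$. They also satisfy product inequalities that do not involve the $B_k$. Outside a disc of radius at most $1$, the polynomial $V_{N+1}$ bounds the $(d+1)$-st eigenvalue after $d$ eigenvalues of the blocks have been discarded.

Inequalities of the form \eqref{main} go back to Weyl \cite{Weyl}. For matrix polynomials, bounds of this form in terms of the norms of the coefficients are proved in \cite{AGS}. The fractional powers are familiar from the asymptotic perturbation theory of Jordan blocks \cite{MBO}.

Eigenvalues do not determine the convergence of GMRES, and \cite{BBP} notes the lack of an estimate for the eigenvector matrix. Our scaling argument, combined with a lemma of Blechta \cite{Blechta}, gives a residual bound in the Schur complement norm that needs no such estimate. It is informative when all but a few of the errors are small.

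Section \ref{sec:prec} introduces the preconditioner and an equivalent quadratic eigenvalue problem. Sections \ref{sec:complex} and \ref{sec:real} deal with the complex and the large real eigenvalues. Section \ref{sec:all} proves \eqref{main}, its sharpness and its truncated form. Section \ref{sec:gmres} treats eigenvalues near the origin and GMRES. An example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}.

\section{Block-triangular preconditioner}\label{sec:prec}

Let $\widehat S_0,\dots,\widehat S_N$ be arbitrary SPD matrices, and set
\[
\mathcal P=\begin{bmatrix}
\widehat S_0&B_1^\top&&\\
&-\widehat S_1&\ddots&\\
&&\ddots&B_N^\top\\
&&&(-1)^N\widehat S_N
\end{bmatrix},\qquad
\widetilde S_0=A_0,\qquad \widetilde S_k=A_k+B_k\widehat S_{k-1}^{-1}B_k^\top .
\]
As in \cite{BBP}, we regard $\widehat S_k$ as an approximation of $\widetilde S_k$. The latter is SPD, because it is semidefinite and has the same kernel as $S_k$. Define
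\[
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2},\qquad
R_k=(-1)^k\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}.
\]
Let $E=\diag(E_k)$, and let $R$ have the blocks $R_k$ in positions $(k,k-1)$ and zeros elsewhere. With $\mathcal D=\diag(\widehat S_k)$ and $\mathcal J=\diag((-1)^kI)$, we have
\[
\sA:=\mathcal D^{-1/2}\mathcal J\mathcal A\mathcal D^{-1/2}=E+R-R^\top,\qquad
\sP:=\mathcal D^{-1/2}\mathcal J\mathcal P\mathcal D^{-1/2}=I-R^\top .
\]
We also put
\[
C=I-E,\qquad F=C-RR^\top=\diag(F_k),\qquad
F_k=I-\widehat S_k^{-1/2}\widetilde S_k\widehat S_k^{-1/2}.
\]
The eigenvalues $f_{k,i}<1$ of $F_k$ are called the \emph{errors} of block $k$. Since $E\succeq0$,
\begin{equation}\label{RF}
RR^\top\preceq I-F .
\end{equation}

\medskip\noindent\textbf{Notation.}
Let $n=\sum_kn_k$ and $\ell_k=N+1-k$. The eigenvalues of $\mathcal P^{-1}\mathcal A$, with algebraic multiplicity, are $\lambda_j=1+\nu_j$, where $|\nu_1|\ge\dots\ge|\nu_n|$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_1\ge s_2\ge\cdots$ for singular values, and
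\[
\mx z=\max\{1,|z|\}.
\]
For a symmetric matrix, $\mx{\cdot}$ is applied to the eigenvalues. Weyl's inequality \cite{Weyl} states that the product of the moduli of any $m$ eigenvalues of a matrix is at most $s_1\cdots s_m$.
\medskip

The first lemma uses the diagonal similarity from Young's theory of consistently ordered matrices \cite{Young}.

\begin{Lemma}\label{lem:quad}
Let
\[
L(w)=w^2I-w(R+R^\top)+C,\qquad
\mathcal M=\begin{bmatrix}R^\top&I\\-F&R\end{bmatrix}.
\]
Then $\prod_{j=1}^n(w^2-\nu_j)=\det L(w)=\det(wI-\mathcal M)$ for all $w\in\mathbb C$.
\end{Lemma}
\begin{proof}
It suffices to take $w\ne0$. Since $\det\sP=1$, the product is the determinant of
\[
(1+w^2)\sP-\sA=w^2I+C-R-w^2R^\top .
\]
For $\Gamma=\diag(w^kI)$ we have $\Gamma R\Gamma^{-1}=wR$ and $\Gamma R^\top\Gamma^{-1}=w^{-1}R^\top$, so this matrix is similar to $L(w)$. Block elimination gives $\det(wI-\mathcal M)=\det\big((wI-R)(wI-R^\top)+F\big)=\det L(w)$.
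\end{proof}

\begin{Lemma}\label{lem:disc}
Let $c=\max\{0,\lambda_{\max}(C)\}\le1$. Every eigenvalue $\lambda\notin[1,\infty)$ satisfies $|\lambda-1|\le c$ and $|\lambda-1|<1$.
\end{Lemma}
\begin{proof}
Write $\lambda=1+w^2$, so that $w\notin\mathbb R$. Take a unit vector $x$, with blocks $x_0,\dots,x_N$, such that $L(w)x=0$. The real quadratic $z\mapsto x^*L(z)x$ has the roots $w$ and $\overline w$. Hence $|w|^2=x^*Cx\le c$.

If $|w|=1$, then $Ex=0$, and so $x_0=0$. If $x_0,\dots,x_{k-1}$ vanish, block row $k-1$ gives $R_k^\top x_k=0$. Since $E_k+R_kR_k^\top\succ0$, it follows that $x_k=0$. Thus $x=0$, a contradiction.
\end{proof}

We shall compare the general problem with problems whose blocks are scalars.

\begin{Definition}[{\cite[Definition 1]{BBP}}]
For real parameters $\gamma_E^{(k)}$ and $\gamma_R^{(k)}\ge0$, let
\[
V_0=1,\qquad V_1=\lambda-\gamma_E^{(0)},\qquad
V_{k+1}=(\lambda-\gamma_E^{(k)})V_k-(\lambda-1)\gamma_R^{(k)}V_{k-1}.
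\]
\end{Definition}

Denote by $\widehat L(w)$ and $\widehat{\mathcal M}$ the matrices of Lemma \ref{lem:quad} formed from the scalars $E_k=\gamma_E^{(k)}$ and $R_k=(\gamma_R^{(k)})^{1/2}$. The recurrence for tridiagonal determinants gives
\begin{equation}\label{scalar}
\det(wI-\widehat{\mathcal M})=\det\widehat L(w)=V_{N+1}(1+w^2).
\end{equation}

\section{Complex eigenvalues}\label{sec:complex}

We begin with bounds that hold whatever the blocks $B_k$ are. If the even-numbered blocks are placed before the odd-numbered ones, then
\[
C=\begin{bmatrix}C_e&0\\0&C_o\end{bmatrix},\qquad
R+R^\top=\begin{bmatrix}0&K^*\\K&0\end{bmatrix}.
\]
Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the eigenvalues of $C_e$ and $C_o$. They are the eigenvalues of the matrices $I-\widehat S_k^{-1}A_k$ for even and odd $k$, respectively.

For $\nu=w^2\neq0$, the matrix $L(w)$ is similar, through $\diag(I,wI)$, to
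\[
\nu\begin{bmatrix}I&-K^*\\0&I\end{bmatrix}+\begin{bmatrix}C_e&0\\-K&C_o\end{bmatrix}.
\]
This pencil therefore has the eigenvalues $\nu_j$. For any $m$ of them, a Schur decomposition provides an $m\times m$ matrix $T$ with these eigenvalues and a matrix $\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ with $m$ independent columns such that
\begin{equation}\label{pair}
XT+C_eX=K^*YT,\qquad YT+C_oY=KX .
\end{equation}
The next lemma uses the standard neutrality argument of indefinite linear algebra \cite{GLRbook}.

\begin{Lemma}\label{lem:neutral}
If all eigenvalues of $T$ have positive imaginary part, then
\[
X^*X=Y^*C_oY,\qquad T^*Y^*YT=X^*C_eX .
\]
\end{Lemma}
\begin{proof}
The second equation of \eqref{pair} gives $X^*K^*Y=T^*Y^*Y+Y^*C_oY$. Multiply the first equation by $X^*$ and substitute. With $\Delta=X^*X-Y^*C_oY$, we obtain
\[
\Delta T=T^*Y^*YT-X^*C_eX .
\]
Both $\Delta$ and the right-hand side are Hermitian, so $\Delta T=T^*\Delta$. As $T$ and $T^*$ have no common eigenvalue, $\Delta=0$. Both identities follow.
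\end{proof}

\begin{Theorem}\label{thm:complex}
Let $\mu_1,\dots,\mu_m$ be any $m$ eigenvalues of $\mathcal P^{-1}\mathcal A$ with positive imaginary part, counted with algebraic multiplicity. Then $C_e$ and $C_o$ each have at least $m$ positive eigenvalues, and
\begin{equation}\label{ab}
\prod_{j=1}^m|\mu_j-1|^2\le\prod_{j=1}^ma_jb_j .
\end{equation}
\end{Theorem}
\begin{proof}
Choose $T$ with the eigenvalues $\mu_j-1$ and apply Lemma \ref{lem:neutral}. If $Yz=0$, the first identity gives $Xz=0$, and so $z=0$. Thus $Y$ has full column rank. Since $T$ is invertible, the second identity gives $X^*C_eX\succ0$. Then $X$ has full column rank and $Y^*C_oY\succ0$, which proves the first claim.

Taking determinants in the two identities,
\[
|\det T|^2=\frac{\det(X^*C_eX)}{\det(X^*X)}\cdot\frac{\det(Y^*C_oY)}{\det(Y^*Y)} .
\]
Each quotient is a product of $m$ positive Ritz values. By Cauchy interlacing, these are bounded by $a_1,\dots,a_m$ and by $b_1,\dots,b_m$, respectively.
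\end{proof}

\begin{Remark}
For $m=N=1$, inequality \eqref{ab} is the bound in \cite[Remark 3]{BBP}. For $m=1$ and general $N$, it multiplies the bound $b_1$ of \cite[Remark 2]{BBP} by $a_1\le1$. The first claim of the theorem shows that the spectrum is real if $\widehat S_k\preceq A_k$ for all $k$ of one parity. For $N=1$ and $k=0$ this is the setting of Bramble and Pasciak \cite{BP}.
\end{Remark}

\begin{Remark}
For two blocks of equal size and complex Hermitian data, Theorem \ref{thm:complex} has a converse. Let $C_e=\diag(a_j)$ and $C_o=\diag(b_j)$ have order $q$, with $0<a_j<1$ and $0<b_j\le1$. Let $\mu_1,\dots,\mu_q$ lie in the open upper half-plane, ordered by decreasing $|\mu_j-1|$. Assume \eqref{ab} for all $m\le q$, with equality for $m=q$. This equality is necessary, by Lemma \ref{lem:quad} at $w=0$.

Horn \cite{Horn} proved that Weyl's inequalities, with equality for the full product, suffice for the existence of a matrix with given eigenvalues and singular values. After a unitary similarity, we thus have $T$ with eigenvalues $\mu_j-1$ and $T^*T=C_eC_o$. Then \eqref{pair} holds with
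\[
X=C_o^{1/2},\qquad Y=I,\qquad K=(T+C_o)C_o^{-1/2}.
\]
Since $\det L(w)$ has real coefficients, the spectrum for this $K$ consists of the $\mu_j$ and their conjugates.
\end{Remark}

\section{Large real eigenvalues}\label{sec:real}

Outside the disc of Lemma \ref{lem:disc}, the eigenvalues can be counted by an inertia. We use Rellich's analytic eigenvalue curves, as in \cite{NN}.

\begin{Lemma}\label{lem:count}
Let $w_0>\sqrt c$. The eigenvalues with $|\lambda-1|>w_0^2$ are real and larger than $1$. Their number equals the number of negative eigenvalues of $L(w_0)$.
\end{Lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:disc}. For $w\ge w_0$, the symmetric matrix $L(w)/w$ has derivative $I-C/w^2\succ0$. Its eigenvalues can be chosen as analytic functions of $w$. They have positive derivatives and tend to $+\infty$. Those that are negative at $w_0$ have exactly one zero in $(w_0,\infty)$, which is simple, and the others have none. Lemma \ref{lem:quad} now gives the count.
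\end{proof}

\begin{Theorem}\label{thm:real}
Suppose that $E_k$ has $p_k$ eigenvalues larger than $\gamma_E^{(k)}$ and that $R_kR_k^\top$ has $q_k$ eigenvalues larger than $\gamma_R^{(k)}\ge0$. Let $d=\sum_kp_k+\sum_kq_k<n$. Let $\xi$ be the largest real root of $V_{N+1}$ for these parameters, with $\xi=-\infty$ if there is none. Then
\[
|\lambda_{d+1}-1|\le\max\{c,\ \xi-1\}.
\]
\end{Theorem}
\begin{proof}
Take $w_0>0$ with $w_0^2>\max\{c,\xi-1\}$. By \eqref{scalar}, $\widehat L(w)$ is nonsingular for $w\ge w_0$. It is positive definite for large $w$, and hence also at $w_0$.

Consider the vectors $x$ whose blocks are orthogonal to the eigenvectors of the $d$ exceptional eigenvalues. They form a subspace of codimension at most $d$. With $\widehat x_k=\|x_k\|$, they satisfy
\[
x_k^*E_kx_k\le\gamma_E^{(k)}\widehat x_k^2,\qquad
|x_k^*R_kx_{k-1}|\le(\gamma_R^{(k)})^{1/2}\,\widehat x_k\widehat x_{k-1}.
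\]
Therefore $x^*L(w_0)x\ge\widehat x^\top\widehat L(w_0)\widehat x\ge0$, and $L(w_0)$ has at most $d$ negative eigenvalues. Lemma \ref{lem:count} gives $|\lambda_{d+1}-1|\le w_0^2$, and we let $w_0^2$ decrease to $\max\{c,\xi-1\}$.
\end{proof}

\begin{Remark}
For $d=0$, the proof shows that $L(w)\succ0$ for all $w>0$ with $w^2>\xi-1$. This recovers the upper bound $\max\{1,\xi\}$ of \cite[Theorems 2 and 3]{BBP} for the real eigenvalues.
\end{Remark}

\section{Bounds for the whole spectrum}\label{sec:all}

When the blocks $A_k$, $k\ge1$, vanish, we have $c=1$, and many of the $a_j,b_j$ equal $1$ even for the exact preconditioner. To see the clustering at $1$, we have to use the errors $f_{k,i}$. We need two elementary lemmas. The second is a block form of a classical scaling result \cite{SW}.

\begin{Lemma}\label{lem:pencil}
Let $X$ be invertible, $\|X\|\le1$ and $\|Y\|\le\varrho$, with $\varrho>0$. The roots $w_j$ of $\det(wX-Y)$ satisfy $\prod_j\mx{w_j/\varrho}\le|\det X|^{-1}$.
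\end{Lemma}
\begin{proof}
Reduce $X$ and $Y$ to triangular form by a common unitary equivalence, and let $x_j$ and $y_j$ be the diagonal entries. Then $w_j=y_j/x_j$, with $|x_j|\le1$ and $|y_j|\le\varrho$. Hence $\mx{w_j/\varrho}\le1/|x_j|$.
\end{proof}

\begin{Lemma}\label{lem:perron}
Let the blocks of $Y$ satisfy $\|Y_{ij}\|\le\widehat y_{ij}$, where $\widehat Y=(\widehat y_{ij})$ is irreducible with spectral radius $\varrho$. Then $\|\Gamma Y\Gamma^{-1}\|\le\varrho$ for some $\Gamma=\diag(g_iI)$ with $g_i>0$.
\end{Lemma}
\begin{proof}
Let $u$ and $v$ be positive right and left Perron vectors of $\widehat Y$, and put $g_i=(v_i/u_i)^{1/2}$. The matrix $H=(g_i\widehat y_{ij}/g_j)$ and its transpose both have the positive eigenvector $((u_iv_i)^{1/2})_i$, with eigenvalue $\varrho$. Thus $H^\top H$ has spectral radius $\varrho^2$, and $\|\Gamma Y\Gamma^{-1}\|\le\|H\|=\varrho$.
\end{proof}

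\subsection{Product bounds}

Choose a threshold $\varepsilon_k$ for each block. The following theorem bounds the total excess of the eigenvalues over a radius by the total excess of the errors over the thresholds.

\begin{Theorem}\label{thm:threshold}
Let $\varepsilon_0,\dots,\varepsilon_N>0$, and consider $V_{N+1}$ with
\[
\gamma_E^{(0)}=1+\varepsilon_0,\qquad \gamma_E^{(k)}=0,\qquad\gamma_R^{(k)}=1+\varepsilon_k\qquad(k\ge1).
\]
This polynomial has a largest real root $1+\rho$, with $\rho>0$, and
\begin{equation}\label{threshold}
\prod_{j=1}^n\mx{\frac{\lambda_j-1}{\rho}}\le\prod_{k=0}^N\prod_{i=1}^{n_k}\mx{\frac{f_{k,i}}{\varepsilon_k}} .
\end{equation}
\end{Theorem}
\begin{proof}
The scalar problem with these parameters has the errors $-\varepsilon_k$. Its matrix $\widehat{\mathcal M}$ is therefore nonnegative and irreducible. Let $\varrho>0$ be the Perron root. By \eqref{scalar}, $1+\varrho^2$ is a root of $V_{N+1}$, and every root is within distance $\varrho^2$ of $1$. Hence $\rho=\varrho^2$.

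Let $D_k=\mx{F_k/\varepsilon_k}^{-1/2}$ and $D=\diag(D_k)$. Then $\|D\|\le1$ and $\|D_kF_kD_k\|\le\varepsilon_k$. By \eqref{RF},
\[
\|D_kR_k\|^2\le\|D_k(I-F_k)D_k\|\le1+\varepsilon_k .
\]
We scale the second block row and the first block column of $wI-\mathcal M$:
\[
\begin{bmatrix}I&0\\0&D\end{bmatrix}(wI-\mathcal M)\begin{bmatrix}D&0\\0&I\end{bmatrix}=wX-Y,\qquad
X=\begin{bmatrix}D&0\\0&D\end{bmatrix},\quad
Y=\begin{bmatrix}R^\top D&I\\-DFD&DR\end{bmatrix}.
\]
Partition $Y$ into $2N+2$ block rows and columns. The norm of each block is at most the corresponding entry of $\widehat{\mathcal M}$. Lemma \ref{lem:perron} gives $\Gamma$ with $\|\Gamma Y\Gamma^{-1}\|\le\sqrt\rho$, and $\Gamma$ commutes with $X$.

By Lemma \ref{lem:quad}, the roots of $\det(wX-\Gamma Y\Gamma^{-1})$ are the $2n$ numbers $\pm\sqrt{\nu_j}$. Lemma \ref{lem:pencil} yields $\prod_j\mx{\nu_j/\rho}\le(\det D)^{-2}$, which is \eqref{threshold}.
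\end{proof}

\begin{Remark}
If no error exceeds its threshold in modulus, then all eigenvalues, real or complex, satisfy $|\lambda-1|\le\rho$. The scalar problem attains this radius, so $\rho$ cannot be reduced in \eqref{threshold}.
\end{Remark}

We now choose the thresholds according to the number of eigenvalues to be bounded.

\begin{Definition}\label{def:t}
Associate with each error $f=f_{k,i}$ the $\ell_k$ numbers
\[
|f|^{1/\ell_k},\dots,|f|^{1/\ell_k}\quad\text{if }|f|\le1,\qquad\qquad |f|,1,\dots,1\quad\text{if }|f|>1 .
\]
The sequence $t_1\ge t_2\ge\cdots$ consists of all these numbers.
\end{Definition}

\begin{Theorem}\label{thm:main}
With $\kappa=3+2\sqrt2$,
\[
\prod_{j=1}^m|\lambda_j-1|\le\kappa^m\prod_{j=1}^mt_j,\qquad m=1,\dots,n .
\]
\end{Theorem}
\begin{proof}
For $t>0$, put $\varepsilon_k=\min\{t,t^{\ell_k}\}$. Considering $t\le1$ and $t\ge1$ separately, one finds
\begin{equation}\label{eps}
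\prod_{k,i}\mx{f_{k,i}/\varepsilon_k}=\prod_j\mx{t_j/t},\qquad
\varepsilon_k\le t,\qquad(1+\varepsilon_k)\varepsilon_{k-1}\le2t\varepsilon_k .
\end{equation}

We claim that $\rho\le\kappa t$ in Theorem \ref{thm:threshold}. Let $x\ge\kappa t$. As long as the denominators are nonzero, the recurrence for $V_k$ gives $V_{k+1}(1+x)/V_k(1+x)=x-\delta_k$, where
\[
\delta_0=\varepsilon_0,\qquad
\delta_k=\varepsilon_k+\frac{(1+\varepsilon_k)\delta_{k-1}}{x-\delta_{k-1}} .
\]
Let $\theta=1+\sqrt2$, so that $\kappa-\theta=\sqrt2\,\theta$. If $0<\delta_{k-1}\le\theta\varepsilon_{k-1}$, then $x-\delta_{k-1}\ge\sqrt2\,\theta t$. By \eqref{eps},
\[
0<\delta_k\le\varepsilon_k+\frac{2\theta t\varepsilon_k}{\sqrt2\,\theta t}=\theta\varepsilon_k .
\]
By induction, all the quotients are positive. Thus $V_{N+1}(1+x)>0$, which proves the claim.

Theorem \ref{thm:threshold} now gives
\[
\prod_{j\le m}|\nu_j|\le(\kappa t)^m\prod_j\mx{t_j/t}\qquad\text{for all }t>0 .
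\]
If $t_m>0$, take $t=t_m$. If $t_m=0$, the right-hand side tends to zero as $t\to0$.
\end{proof}

\subsection{Sharpness}

\begin{Theorem}\label{thm:sharp}
The following hold already for systems with square nonsingular $B_k$ and $A_1=\dots=A_N=0$.
\begin{enumerate}
\item[(i)] For each block, prescribe finitely many nonzero numbers smaller than $1$. There are a system and a preconditioner with exactly these nonzero errors for which $\prod_{j\le m}|\lambda_j-1|\ge\prod_{j\le m}t_j$ for every $m\le n$.
\item[(ii)] For no $m$ can $\kappa$ in Theorem \ref{thm:main} be replaced by a smaller constant independent of $N$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Given $f_0,\dots,f_N<1$, consider the scalar problem with $\widehat S_k=1$, $A_0=1-f_0$, and $A_k=0$, $B_k=\sqrt{1-f_k}$ for $k\ge1$. Its errors are the $f_k$.

(i) Suppose first that $f_k=f$ is the only nonzero error, and write $\ell=\ell_k$ and $\lambda=1+\nu$. The recurrence gives $V_j=\nu^j$ for $j\le k$, and $V_{j+1}-\nu V_j=f\nu^k$ for $j\ge k$. Therefore
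\[
V_{N+1}=\nu^kg(\nu),\qquad g(\nu)=\nu^\ell+f(1+\nu+\dots+\nu^{\ell-1}).
\]
Let $h(r)$ be the logarithm of the product of the $r$ largest root moduli of $g$. The sequence $h$ is concave, with $h(0)=0$ and $h(\ell)=\log|f|$. Hence $h(r)\ge(r/\ell)\log|f|$. If $|f|>1$, then $f<0$ and $g(|f|)\le0$, so $h(1)\ge\log|f|$. Concavity then gives $h(r)\ge\log|f|$ for $1\le r\le\ell$.

In both cases, $e^{h(r)}$ is at least the product of the first $r$ numbers associated with $f$ in Definition \ref{def:t}. Now take the blockwise direct sum of one such problem for each prescribed error. If $t_m>0$, then $t_1,\dots,t_m$ can be split into initial segments of the individual lists, and we multiply the corresponding inequalities. If $t_m=0$, there is nothing to prove.

(ii) Take all $f_k=-1$, so that every $t_j=1$. Fix $w\in(1,1+\sqrt2)$. The trailing $N\times N$ submatrix of $L(w)$ has the eigenvalue
\[
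w^2+1-2\sqrt2\,w\cos\frac{\pi}{N+1},
\]
which is negative for large $N$. Lemma \ref{lem:count} then gives $\nu_1>w^2$. A direct sum of $m$ copies has $\prod_{j\le m}|\nu_j|>w^{2m}$, and $w^2$ can be taken arbitrarily close to $\kappa$.
\end{proof}

\begin{Corollary}
Suppose that $|f_{k,i}|\le Mi^{-\alpha_k}$ for all $k,i$, with $M\ge1$ and $\alpha_k>0$. Put $\alpha=\min_k\alpha_k/\ell_k$ and $\Lambda=(N+1)(N+2)/2$. Then
\[
|\lambda_m-1|\le\kappa M\left(\frac{e\Lambda}{m}\right)^{\alpha},\qquad m=1,\dots,n .
\]
No larger exponent is possible with a constant independent of the block sizes.
\end{Corollary}
\begin{proof}
Each index $i$ contributes at most $\Lambda$ numbers in Definition \ref{def:t}, none larger than $Mi^{-\alpha}$. Thus $t_j\le M(\Lambda/j)^\alpha$. The bound follows from $|\nu_m|^m\le\prod_{j\le m}|\nu_j|$, Theorem \ref{thm:main} and $m!\ge(m/e)^m$.

For the last claim, choose $k$ with $\alpha_k=\alpha\ell_k$ and prescribe $f_{k,i}=-i^{-\alpha_k}$ for $i\le m$. Theorem \ref{thm:sharp}(i) gives $\prod_{j\le m}|\nu_j|\ge(m!)^{-\alpha}$. Letting $m\to\infty$ excludes every larger exponent.
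\end{proof}

\subsection{Errors of arbitrary size}

The complex eigenvalues stay in the unit disc about $1$ however large the errors are. We now show that the bound on their clustering can also be made independent of the size of the large errors.

\begin{Theorem}\label{thm:capped}
There is a constant $\kappa_N$, depending only on $N$, such that
\[
\prod_{j=1}^m\min\{1,|\lambda_j-1|\}\le\kappa_N^m\prod_{j=1}^m\min\{1,t_j\},\qquad m=1,\dots,n .
\]
In particular, the right-hand side bounds $\prod_{j\le m}|\mu_j-1|$ for any $m$ complex eigenvalues $\mu_1,\dots,\mu_m$.
\end{Theorem}
\begin{proof}
We write $\lesssim$ for inequalities that hold up to a factor depending only on $N$. We shall estimate, in a suitable norm, the singular values of
\[
G=(\sA+\sP)^{-1}(\sA-\sP)=I-2(\sA+\sP)^{-1}\sP .
\]
Its eigenvalues are $\zeta_j=\nu_j/(\nu_j+2)$, and $\min\{1,|\nu_j|\}\le3|\zeta_j|$.

\emph{Step 1: a norm in which $G$ is bounded.}
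Define $\Sigma=\diag(\Sigma_k)$ by
\[
\Sigma_0=I+E_0,\qquad\Sigma_k=I+E_k+2R_k\Sigma_{k-1}^{-1}R_k^\top .
\]
Then $I\preceq\Sigma\preceq3I-2F$. The matrix $W=\Sigma^{-1/2}R\Sigma^{-1/2}$ satisfies $2WW^\top\preceq I$ and $W^{N+1}=0$. Moreover,
\[
\Sigma^{-1/2}(\sA+\sP)\Sigma^{-1/2}=(I+W)(I-2W^\top),\qquad
\Sigma^{-1/2}\sP\Sigma^{-1/2}=\Sigma^{-1}-W^\top .
\]
Inverting the two factors by finite Neumann series gives
\begin{equation}\label{step1}
\|Gx\|_\Sigma\lesssim\|x\|_\Sigma,\qquad\text{where }\|x\|_\Sigma=\|\Sigma^{1/2}x\| .
\end{equation}

\emph{Step 2: projecting out the large errors.}
Split $F=F'+F''$ spectrally, with $F''$ containing the errors below $-1$. Then $\|F'\|\le1$. Let
\[
\mathcal K=\sum_{j\ge0}\range(R^jF''),\qquad\dim\mathcal K\le d:=\sum_k\ell_k\rank F_k'' .
\]
This subspace is invariant under $R$, and it is a direct sum of subspaces of the individual blocks. The orthogonal projector $\Pi$ onto $\mathcal K^\perp$ is therefore block diagonal. Using also \eqref{RF}, we have
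\[
\Pi R=\Pi R\Pi,\qquad\Pi F=\Pi F',\qquad\|\Pi R\|\le\sqrt2 .
\]
Fix $0<t\le1$. Put $\Gamma=\diag(t^{k-N}I)$ and $U=\Gamma\Pi\sP$, so that $\Gamma\succeq I$ and $\Gamma R=tR\Gamma$. Since $\sA-\sP=R\sP-F$, the vector $v=Gx$ satisfies $(2I+R)\sP v=R\sP x+F(v-x)$. Multiplication by $\Gamma\Pi$ gives
\[
(2I+t\Pi R)Uv=t\Pi RUx+\Pi\Gamma F'(v-x).
\]
As $\|t\Pi R\|\le\sqrt2<2$, it follows that
\begin{equation}\label{step2}
\|UGx\|\lesssim t\|Ux\|+\|\Gamma F'(G-I)x\| .
\end{equation}

\emph{Step 3: $U$ controls all but $d$ directions.}
Let $v\in\mathcal K^\perp$. Then $F''v=0$, so $\|v\|_\Sigma^2\le5\|v\|^2$. Also, $\sP v=(I-R^\top\Pi)v$ lies in $\mathcal K^\perp$. The matrix $R^\top\Pi$ is strictly block triangular and has norm at most $\sqrt2$. Hence $\|v\|\lesssim\|\sP v\|\le\|Uv\|$. We conclude that $\|v\|_\Sigma\le c_0\|Uv\|$ on $\mathcal K^\perp$, where $c_0$ depends only on $N$.

By the Courant--Fischer theorem, $\Sigma^{-1/2}U^\top U\Sigma^{-1/2}$ has at most $d$ eigenvalues below $c_0^{-2}$. Let $\Pi_0$ be the corresponding orthogonal spectral projector. Then $\rank\Pi_0\le d$ and
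\begin{equation}\label{step3}
\|v\|_\Sigma\le\|\Pi_0\Sigma^{1/2}v\|+c_0\|Uv\|\qquad\text{for all }v .
\end{equation}

\emph{Step 4: singular values.}
Introduce the Hilbert norm $\|x\|_*^2=\|Ux\|^2+\|x\|_\Sigma^2$. By \eqref{step2} and \eqref{step3},
\[
\|Gx\|_*\lesssim t\|x\|_*+\|\Theta Hx\|,\qquad
\Theta=\begin{bmatrix}\Gamma F'&0\\0&\Pi_0\end{bmatrix},\quad
H=\begin{bmatrix}G-I\\\Sigma^{1/2}G\end{bmatrix}.
\]
By \eqref{step1}, $\|Hx\|\lesssim\|x\|_*$. The min-max principle shows that the singular values of $G$ with respect to $\|\cdot\|_*$ satisfy
\[
s_j(G)\lesssim t+s_j(\Theta)\le2t\mx{s_j(\Theta)/t} .
\]
Apart from zeros, the singular values of $\Theta$ are the numbers $t^{1-\ell_k}|f_{k,i}|$ with $|f_{k,i}|\le1$, together with at most $d$ ones. Weyl's inequality therefore gives, with $c_1$ depending only on $N$,
\[
\prod_{j\le m}|\zeta_j|\le(c_1t)^m\,t^{-d}\prod_{|f_{k,i}|\le1}\mx{\frac{f_{k,i}}{t^{\ell_k}}}
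=(c_1t)^m\prod_j\mx{\frac{\min\{1,t_j\}}{t}} .
\]
Take $t=\min\{1,t_m\}$, or let $t\to0$ if $t_m=0$. This proves the inequality with $\kappa_N=3c_1$. The last claim follows from Lemma \ref{lem:disc}.
\end{proof}

\section{Small eigenvalues and GMRES}\label{sec:gmres}

Closeness to the origin is measured by $|1-1/\lambda|$. To bound it, we compare $\widehat S_k$ with the exact Schur complement. Let
\[
\Phi_k=S_k^{-1/2}\widehat S_kS_k^{-1/2}-I,\qquad\Phi=\diag(\Phi_k),\qquad\mathcal S=\diag(S_k),
\]
and let $\phi_{k,i}>-1$ be the eigenvalues of $\Phi_k$. We use the following modification of an estimate of Moret \cite{Moret}.

\begin{Lemma}[{\cite[Lemma 4.3]{Blechta}}]\label{lem:blechta}
Let $M$ be invertible of order $n$, and let $m\le n$. For every vector $r$ there is a polynomial $p$ of degree at most $m$, with $p(0)=1$, such that $\|p(M)r\|\le\|r\|\prod_{j\le m}s_j(I-M^{-1})$.
\end{Lemma}

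\begin{Theorem}\label{thm:gmres}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\varepsilon_0,\dots,\varepsilon_N>0$. Let $\sigma$ be the spectral radius of the matrix with entries
\[
\widehat q_{kl}=\mathbf 1_{k>l}+\varepsilon_k\big(N+1-\max\{k,l\}\big),\qquad0\le k,l\le N .
\]
Then
\[
\prod_{j=1}^n\mx{\frac{1-1/\lambda_j}{\sigma}}\le\prod_{k,i}\mx{\frac{\phi_{k,i}}{\varepsilon_k}} .
\]
\item[(ii)] Apply unrestarted GMRES to \eqref{system}, with right preconditioner $\mathcal P$ and norm $\|r\|_{\mathcal S^{-1}}=\|\mathcal S^{-1/2}r\|$. For all $0<t\le1/6$ and $1\le m\le n$, the residuals satisfy
\[
\|r_m\|_{\mathcal S^{-1}}\le3^N(6t)^{m-N}\,\|r_0\|_{\mathcal S^{-1}}\prod_{k,i}\mx{\frac{\phi_{k,i}}{t^{\ell_k}}} .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Define $Z$ in the same way as $R$, with $S_k$ in place of $\widehat S_k$. The definition of $S_k$ gives $\|Z\|\le1$ and
\[
\mathcal S^{-1/2}\mathcal J\mathcal A\mathcal S^{-1/2}=(I+Z)(I-Z^\top),\qquad
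\mathcal S^{-1/2}\mathcal J\mathcal P\mathcal S^{-1/2}=I+\Phi-Z^\top .
\]
For $M=\mathcal S^{-1/2}\mathcal J\mathcal A\mathcal P^{-1}\mathcal J\mathcal S^{1/2}$, we obtain
\[
Q:=I-M^{-1}=\big(Z-\Phi(I-Z^\top)^{-1}\big)(I+Z)^{-1}.
\]
The eigenvalues of $Q$ are the numbers $1-1/\lambda_j$. Let $\Omega=\diag(\mx{\Phi_k/\varepsilon_k})\succeq I$. Every invertible $\Gamma=\diag(g_kI)$ commutes with $\Omega$, and so
\begin{equation}\label{sv}
\prod_{j\le m}s_j(\Gamma Q\Gamma^{-1})\le\|\Gamma\Omega^{-1}Q\Gamma^{-1}\|^m\det\Omega .
\end{equation}

(i) Block $(k,l)$ of $Z(I+Z)^{-1}$ is a contraction for $k>l$ and vanishes otherwise. Block $(k,l)$ of $(I-Z^\top)^{-1}(I+Z)^{-1}$ is a sum of $N+1-\max\{k,l\}$ contractions. Hence block $(k,l)$ of $\Omega^{-1}Q$ has norm at most $\widehat q_{kl}$. Choose $\Gamma$ by Lemma \ref{lem:perron}, and let $m$ be the number of eigenvalues of $Q$ with modulus above $\sigma$. The claim follows from \eqref{sv} and Weyl's inequality.

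(ii) Take $\varepsilon_k=t^{\ell_k}$ and $g_k=(2t)^k$. Then
\[
\Gamma\Omega^{-1}Q\Gamma^{-1}=\Big(2t\,\Omega^{-1}Z-\sum_{j=0}^N(2t)^{-j}\,\Omega^{-1}\Phi(Z^\top)^j\Big)(I+2tZ)^{-1}.
\]
Only the block rows $k\le N-j$ of $(Z^\top)^j$ can be nonzero, so $\|\Omega^{-1}\Phi(Z^\top)^j\|\le t^{j+1}$. The displayed matrix thus has norm at most $4t/(1-2t)\le6t$.

Apply Lemma \ref{lem:blechta} to $\Gamma M\Gamma^{-1}$ and the vector $\Gamma\mathcal S^{-1/2}\mathcal Jr_0$. By \eqref{sv} and $(2t)^NI\preceq\Gamma\preceq I$, the resulting polynomial satisfies
\[
\|p(\mathcal A\mathcal P^{-1})r_0\|_{\mathcal S^{-1}}\le(2t)^{-N}(6t)^m\det\Omega\;\|r_0\|_{\mathcal S^{-1}} .
\]
The GMRES residual is no larger.
\end{proof}

\begin{Remark}
If $\varepsilon_k\ge\|\Phi_k\|$ for all $k$, part (i) gives $|\lambda|\ge1/(1+\sigma)$ for every eigenvalue, including the complex ones. In part (ii), an eigenvalue of $\widehat S_k^{-1}S_k$ above $1$ corresponds to $|\phi_{k,i}|<1$. It therefore costs a factor of at most $t^{-\ell_k}$, however large it is.
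\end{Remark}

\section{An example}\label{sec:ex}

The optimal control experiments in \cite{BBP} produce real eigenvalues close to $4000$. We work out what the bounds give for a single outlier of this size. Let $N=2$, with arbitrary block sizes, and let $\widehat S_2^{-1}\widetilde S_2$ have one eigenvalue equal to $4000$. Suppose that all other errors in blocks $0,1,2$ have modulus at most $10^{-3},10^{-2},10^{-1}$, respectively. With these thresholds,
\[
V_3(1+x)=x^3-0.111x^2-0.0109x-0.001 .
\]
This polynomial has one positive root and is positive at $0.2$, so $\rho<0.2$. Theorem \ref{thm:threshold} gives $\prod_j\mx{5\nu_j}\le39990$.

Let $v$ be a unit eigenvector of $E_2+R_2R_2^\top$ for the eigenvalue $4000$. For $w=\sqrt{3997}$ and the vector $x$ with blocks $0$, $R_2^\top v/w$, $v$, we have
\[
x^\top L(w)x\le w^2+1-4000+\|R_2^\top v\|^2/w^2<0 .
\]
By Lemma \ref{lem:count}, $\lambda_1>3998$. Consequently $\prod_{j\ge2}\mx{5\nu_j}<2.01$, and
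\[
|\lambda_2-1|<0.41,\qquad|\lambda_j-1|<0.29\quad(j\ge3).
\]
The complex eigenvalues come in pairs, so they all lie within $0.29$ of $1$. An interval containing all the real eigenvalues, by contrast, must extend beyond $3998$.

\section{Conclusions}\label{sec:conc}

We have extended the spectral analysis of inexact block-triangular preconditioners from an enclosure to inequalities for eigenvalues of every index. For prescribed nonzero errors and unrestricted block sizes, the worst possible geometric mean of the $m$ largest distances from $1$ is determined within the factor $3+2\sqrt2$. In this worst case, an error in block $k$ weighs as $N+1-k$ eigenvalues. The clustering bound for the complex eigenvalues depends on the number and position of the large errors, but not on their size.

Some questions remain. We have not optimized $\kappa_N$, and we do not claim that Theorem \ref{thm:gmres} is sharp. That theorem complements the lower bound of \cite{BBP} for the smallest real eigenvalue and does not replace it.

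\end{document}
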